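# Global error bounds for TCP and VTCP: linear bounds at regular trial vectors and the sharp generic exponent 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study global error bounds for tensor complementarity problems (TCP) and their vertical version (VTCP) in dimension $n\ge2$. We first show that the upper bound stated by Shen, He and Liu for strong $P$-tensors fails for every such tensor of order $m\ge4$. For the same class of tensors we then prove a two-sided linear bound in a rescaled residual. It holds for all constant vectors and all trial vectors outside an algebraic hypersurface. Its relative-error form needs only the norm of the tensor and the Jacobian at the trial vector. Next, for almost every tensor of order $m\ge3$ and every constant vector for which the TCP is solvable, we prove a global bound with Hölder exponent $1/n$ and a factor depending on the data. This exponent is optimal. Both results have VTCP versions, the second for equal orders.

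**Keywords:** global error bound; tensor complementarity problem; strong $P$-tensor; Łojasiewicz exponent

**Mathematics Subject Classification:** 90C33, 14P10

## 1. Introduction

Given a tensor $\mathcal H\in\mathbb R^{[m,n]}$ and $b\in\mathbb R^n$, the problem TCP$(\mathcal H,b)$ of Song and Qi [1] asks for $u\in\mathbb R^n$ with

$$u\ge0,\qquad \mathcal Hu^{m-1}+b\ge0,\qquad u^\top(\mathcal Hu^{m-1}+b)=0.$$

It has exactly one solution $u_*$ when $\mathcal H$ is a strong $P$-tensor [2]. Write $\wedge$ for the componentwise minimum. The VTCP [3] is the more general equation

$$(\mathcal H_1u^{m_1-1}+b_1)\wedge(\mathcal H_2u^{m_2-1}+b_2)=0.$$

For $P$-matrices, linear global error bounds are due to Mathias and Pang [4] and to Chen and Xiang [5]. Bounds for tensors were given in [6, 7]. Seeking a bound free of the unknown solution, Shen, He and Liu [8, Theorem 3.1] state that a strong $P$-tensor of even order satisfies

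$$\frac{\|\bar v\|_\infty^{m-1}}{\max\{1,\|\mathcal H\|_\infty\}}\le\|u^{m-1}-u_*^{m-1}\|_\infty\le\frac{1+\|\mathcal H\|_\infty}{C_1(\mathcal H)}\|\bar v\|_\infty^{m-1}.\tag{1}$$

Here $\bar v=u\wedge(\mathcal Hu^{m-1}+b)^{[1/(m-1)]}$, the root is taken componentwise, and $u^{m-1}$ is the tensor power. The constant $C_1(\mathcal H)$ is defined by a global minimization, whose cost they leave as a problem for future work.

There is also a more basic difficulty. For $m\ge4$ and $n\ge2$, no finite constant makes the upper bound in (1) true (Proposition 3.1).

General polynomial results give much weaker rates. Pham and Nguyen [9] prove Hölder bounds for polynomial complementarity problems, with exponents exponentially small in $n$. They also prove a linear bound when all the data, including the constant terms, are generic. Kollár's exponent for isolated real zeros [10] is exponentially small as well. Pukhlikov [11] bounds the multiplicities of solutions of $n$ equations that occur in codimension at most $n$. These can reach $2^{\sqrt n}$, so multiplicity alone does not give a polynomial exponent.

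We prove two results.

1. For every strong $P$-tensor of even order $m\ge4$, the linear rate can be recovered at almost every trial vector, uniformly in $b$ (Theorem 3.1). The factor is at most a constant times the reciprocal of the least principal minor of the normalized Jacobian at $u$. For almost every strong $P$-tensor it is bounded independently of $u$ (Corollary 3.1).
2. For almost every tensor, with no sign or parity condition, the exponent $1/n$ works for *every* $b$ for which a solution exists. No larger exponent has this property (Theorem 3.2).

Section 2 contains the notation and two lemmas on polynomial maps. Section 3 treats the TCP, Section 4 treats the VTCP, and Section 5 compares the bounds.

## 2. Preliminaries

Unless stated otherwise, $n\ge2$, $d=m-1$ and $F(x)=\mathcal Hx^{d}$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. The spectral norm is $\|\cdot\|_2$, and $\sigma_1\ge\dots\ge\sigma_n$ denote singular values. The unit vectors are $\mathbf e_j$.

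Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[0,1]$. Its *vertices* are the $2^n$ matrices with entries in $\{0,1\}$. For nonempty $S\subset\{1,\dots,n\}$, let $F^S:\mathbb R^S\to\mathbb R^S$ be the map of the corresponding principal subtensor.

Put $\lambda(u)=d\|\mathcal H\|\|u\|^{d-1}$. Multilinearity and the Cauchy–Schwarz inequality give $\|F(x)-F(y)\|\le\|\mathcal H\|\|x^d-y^d\|$. For $u\ne0$ and $z\in\mathbb C^n$, they also give

$$\|F'(u)\|_2\le\lambda(u),\qquad \|F'(z)-F'(u)\|_2\le\lambda(u)\big(e^{d\|z-u\|/\|u\|}-1\big).\tag{2}$$

### 2.1. Definitions and known results

**Definition 2.1.** [2, 3, 8] Two maps $G,F:\mathbb R^n\to\mathbb R^n$ form a *$P$-pair* if
$$\max_i\,(G(x)-G(y))_i\,(F(x)-F(y))_i>0\quad\text{for all }x\ne y.$$
A tensor $\mathcal H$ is a *strong $P$-tensor* if the identity and $\mathcal Hx^{m-1}$ form a $P$-pair. A pair $\{\mathcal H_1,\mathcal H_2\}$ is a *strong $VP$-tensor* if $\mathcal H_1x^{m_1-1}$ and $\mathcal H_2x^{m_2-1}$ form a $P$-pair.

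For a strong $P$-tensor we use the Euclidean version of a constant from [1]:
$$\alpha(\mathcal H)=\min_{\|x\|=1}\max_i x_iF_i(x),\qquad 0<\alpha(\mathcal H)\le\|\mathcal H\|.$$

**Lemma 2.1.** [5] *For $p,q,p',q'\in\mathbb R^n$ there is $D\in\mathcal D$ with*
$$p\wedge q-p'\wedge q'=(I-D)(p-p')+D(q-q').$$

Indeed, the $i$th component on the left lies between $p_i-p_i'$ and $q_i-q_i'$.

**Lemma 2.2.** *The following classical facts hold.*

1. *(Bézout [13, Chapter 12].) The number of isolated solutions of $n$ polynomial equations in $\mathbb C^n$, counted with multiplicity, is at most the product of the degrees.*
2. *(Landau–Ahlfors [14].) If $\psi$ is holomorphic on the disc with centre $t$ and radius $\rho$, its image contains a disc of any radius less than $\rho|\psi'(t)|/2$.*
3. *(Markov [15].) A real polynomial $P$ of degree at most $p$ satisfies $\max|P'|\le 2p^2\ell^{-1}\max|P|$ on any interval of length $\ell$.*
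4. *[16] A semialgebraic set is a finite union of smooth manifolds, and its boundary has measure zero. Each point of its closure is the value at $0$ of an analytic arc that lies in the set for small $t>0$.*

### 2.2. Two lemmas on polynomial maps

The inverse function theorem controls a map on a ball of radius proportional to $\sigma_n$. For an injective polynomial map we replace this by $\sigma_{n-1}$. The idea of controlling an algebraic function through its valency and Bézout's theorem is taken from Roytwarf and Yomdin [17].

**Lemma 2.3.** *Let $d\ge3$ and $K=9d^{2n}$. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be an injective polynomial map of degree at most $d$, and let $\Phi'(u)$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Suppose that $R>0$ and*
$$\|\Phi'(z)-\Phi'(u)\|_2\le\sigma_{n-1}/4\quad\text{for all }z\in\mathbb C^n\text{ with }\|z-u\|\le R.$$
*Then, for all $v\in\mathbb R^n$,*
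$$\|\Phi(v)-\Phi(u)\|\ge\frac{\sigma_n}{K}\min\Big\{\|v-u\|,\frac RK\Big\}.$$

*Proof.* After translations and orthogonal changes of coordinates, we may assume $u=0$, $\Phi(0)=0$ and $\Phi'(0)=\operatorname{diag}(\sigma_i)$. Put $\sigma=\sigma_{n-1}$ and $p=d^n$. Split off the last coordinate by writing $z=(y,t)$ and $\Phi=(G,g)$. The map $\Phi(z)-\Phi'(0)z$ is $\sigma/4$-Lipschitz on the complex ball of radius $R$.

*Step 1: reduction to one variable.* Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{n-1})$ and $\Omega=\{t\in\mathbb C:|t|<R/2\}$. For $t\in\Omega$, the map $y\mapsto y-\Sigma^{-1}G(y,t)$ is a $1/4$-contraction of the ball $\|y\|\le R/2$, and its value has norm at most $(\|y\|+|t|)/4$. Its fixed point $y(t)$ is the uniform limit of the iterates starting from $0$, which are real polynomials in $t$. Thus $y(t)$ is holomorphic, $G(y(t),t)=0$ and $\|y(t)\|\le|t|/3$.

Set $f(t)=g(y(t),t)$. Then $f(0)=0$ and $f'(0)=\sigma_n$. Since $\Phi$ is injective, $f$ is strictly increasing on $\Omega\cap\mathbb R$.

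*Step 2: growth of $f$.* The matrix $\partial_yG$ is invertible along the curve $(y(t),t)$. Let $Q$ be a polynomial that does not vanish identically on this curve. Each zero of $Q(y(t),t)$ gives an isolated solution of $G=0$, $Q=0$ with the same multiplicity. Hence there are at most $d^{n-1}\deg Q$ zeros in $\Omega$.

In particular $f=Pe^\psi$, where $\psi$ is holomorphic and $P$ is the monic real polynomial, of degree at most $p$, with the same zeros as $f$ in $\Omega$.

Suppose $\psi$ is not constant. Taking $Q=g-aP(t)$ shows that $e^\psi$ takes each value $a$ at most $q=p^2/d$ times. A disc of radius greater than $\pi q$ contains $q+1$ points that differ by multiples of $2\pi i$, so $\psi(\Omega)$ contains no such disc. Lemma 2.2(2) now gives
$$|\psi'(t)|\le 8\pi q/R\le K/R\qquad(|t|\le R/4).$$
This also holds when $\psi$ is constant.

Let $t$ be real with $0<|t|\le R/K$. For $s$ between $0$ and $t$, the last bound and the monotonicity of $f$ give
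$$|P(s)e^{\psi(0)}|\le e|f(s)|\le e|f(t)|.$$
By Markov's inequality,
$$\sigma_n=|P'(0)e^{\psi(0)}|\le 6p^2|f(t)|/|t|.\tag{3}$$

*Step 3: points near $0$.* Let $v=(y,t)$ be real with $\|v\|\le R/K$, and put $\eta=\|\Phi(v)\|$. The Lipschitz bound yields
$$\eta\ge\|G(y,t)\|\ge\tfrac34\sigma\|y-y(t)\|,\qquad |g(y,t)-f(t)|\le\tfrac14\sigma\|y-y(t)\|\le\eta/3.$$
So $|f(t)|\le4\eta/3$, and (3) gives $|t|\le8p^2\eta/\sigma_n$. Since $p\ge9$,
$$\|v\|\le\frac{\sqrt{10}}3|t|+\frac{4\eta}{3\sigma}\le\frac{9p^2\eta}{\sigma_n}=\frac{K\eta}{\sigma_n}.$$

*Step 4: all other points.* Let $B$ and $B'$ be the open real balls about $0$ with radii $R/K$ and $\sigma_nR/K^2$. By invariance of domain, $\Phi(B)$ is open. By Step 3, $\Phi(\partial B)$ misses $B'$. Hence $\Phi(B)\cap B'$ is nonempty, open and closed in $B'$, and therefore equals $B'$. By injectivity, $\Phi(v)\notin B'$ whenever $v\notin B$. ∎

**Lemma 2.4.** *Let $d\ge2$ and $n\ge1$. Let $\mathcal P$ be the space of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree $d$. Almost every $F\in\mathcal P$ has the following property. For every $x\ne0$, we have $F(x)\ne0$, and there is $c>0$ with*
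$$\|F(z)-F(x)\|\ge c\|z-x\|^n\quad\text{for all }z\text{ near }x.\tag{4}$$

At points where the Jacobian has corank one, the corresponding count appears in [11, Example 2.1]. The proof below covers every corank.

*Proof.* The case $n=1$ is clear, so let $n\ge2$. The set $\{(F,x):\|x\|=1,\ F(x)=0\}$ has dimension $\dim\mathcal P-1$. Hence almost every $F$ vanishes only at $0$. Suppose that such an $F$ violates (4) at some $x\ne0$.

*Step 1: a truncated arc.* Apply Lemma 2.2(4) at $(x,0)$ to the set
$$\{(z,\eta):\|F(z)-F(x)\|^2<\eta\|z-x\|^{2n}\}.$$
We obtain an analytic arc $z(t)=x+\xi t^\nu+\cdots$, with $\xi\ne0$ and $\nu\ge1$, such that
$$F(z(t))-F(x)=O(t^{n\nu+1}).$$
Then $F'(x)\xi=0$, whereas $F'(x)x=d\,F(x)\ne0$. So $\xi$ is not parallel to $x$.

Permute the variables and the components so that $x_1\ne0$, $\xi_2x_1\ne\xi_1x_2$ and $F_n(x)\ne0$. Put $\zeta=z/z_1$ and $c_i=F_i(x)/F_n(x)$. After an analytic change of parameter, the following relations hold in the ring $\mathbb A=\mathbb R[t]/(t^{n\nu+1})$:
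$$\zeta_1=1,\qquad\zeta_2=a\pm t^\nu\ \ (a\in\mathbb R),\qquad F_i(\zeta)-c_iF_n(\zeta)=0\quad(i<n).\tag{5}$$
Let $V\subset\mathbb A$ be the real span of $\zeta_1,\dots,\zeta_n$, and let $s=\dim V$. Then $2\le s\le n$.

There are countably many choices of $\nu$, $s$, the sign and the permutations. Fix one. Let $Z$ be the semialgebraic set of all $(F,\zeta,c)\in\mathcal P\times\mathbb A^n\times\mathbb R^{n-1}$ satisfying (5) and $\dim V=s$. It suffices to show that the projection of $Z$ to $\mathcal P$ has measure zero. Write $Z$ as a finite union of manifolds. By Sard's theorem, it is enough to prove that the projection is nowhere a submersion on any of them. Suppose it is a submersion at $(F,\zeta,c)$.

*Step 2: products enlarge $V$.* Let $W\subset\mathbb A$ be the real span of the monomials of degree $d$ in $\zeta$. Since $1\in V$ and $d\ge2$, the space $W$ contains $V$ and all products of two elements of $V$. If $W=V$, then $V$ is closed under multiplication. It then contains the $n+1$ independent elements $1,t^\nu,\dots,t^{n\nu}$, which contradicts $s\le n$. Thus
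$$\dim W\ge s+1.\tag{6}$$

*Step 3: tangent vectors.* Relabel $\zeta_3,\dots,\zeta_n$ so that $\zeta_1,\dots,\zeta_s$ is a basis of $V$. At nearby points of the manifold,
$$\zeta_j=\sum_{k\le s}B_{jk}\zeta_k\qquad(j>s),$$
with smooth real coefficients $B_{jk}$. Substitute this into (5) and differentiate along a tangent vector, denoted by dots. We get
$$\big(\dot F_i(\zeta)-c_i\dot F_n(\zeta)\big)_{i<n}\in M+U.$$
Here $M\subset\mathbb A^{n-1}$ is the $\mathbb A$-submodule generated by the $s-2$ coefficient vectors of $\dot\zeta_3,\dots,\dot\zeta_s$. The space $U$ is the real span of the coefficient vectors of $\dot a$, $\dot B_{jk}$ and $\dot c_i$, so
$$\dim U\le1+s(n-s)+(n-1)=s(n-s)+n.$$
At a submersion point $\dot F$ is arbitrary. Hence $W^{n-1}\subset M+U$, where $W^{n-1}$ is the Cartesian power.

By the Smith normal form over $\mathbb A$, there is a surjective $\mathbb A$-linear map $\Lambda:\mathbb A^{n-1}\to\mathbb A^{n-s+1}$ that vanishes on $M$. Since $\mathbb A$ is local, some $n-s+1$ columns of $\Lambda$ form an invertible matrix. So $\Lambda$ is injective on the vectors supported in those columns, and (6) gives
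$$\dim U\ge\dim\Lambda(W^{n-1})\ge(n-s+1)(s+1)=s(n-s)+n+1.$$
This is a contradiction. ∎

## 3. Global error bounds for TCP

We first show that (1) has to be changed.

**Proposition 3.1.** *Let $\mathcal H$ be any strong $P$-tensor of even order $m\ge4$ and dimension $n\ge2$. There is no finite $C$ such that $\|u^d-u_*^d\|_\infty\le C\|\bar v\|_\infty^d$ for all $u$ and $b$.*

*Proof.* We have $F_1(\mathbf e_1)>0$. For small $t>0$, take
$$u=\mathbf e_1+t\mathbf e_2,\qquad b_1=-F_1(u),\qquad b_j=2\|\mathcal H\|+1\quad(j\ge2).$$
The solution is $u_*=\tau\mathbf e_1$, where $\tau^d=F_1(u)/F_1(\mathbf e_1)$, and $\bar v=t\mathbf e_2$. The entry $(1,\dots,1,2)$ of $u^d-u_*^d$ equals $t$. So $C\ge t^{1-d}$ for all small $t$. ∎

The proof in [8] relies on $C_1(\mathcal H)>0$. The pairs $(\mathbf e_1+t\mathbf e_2,\mathbf e_1)$, suitably scaled, show that the infimum defining this constant is $0$.

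In place of $\bar v$ we use the residual
$$w=w(u)=\lambda(u)u\wedge(F(u)+b).$$
For $\mathcal H\ne0$ it is continuous and vanishes exactly at the solutions.

**Case 1: $\mathcal H$ is a strong $P$-tensor.** Call $u\ne0$ *regular* if all principal minors of $F'(u)$ are positive. For regular $u$, put $J=F'(u)/\lambda(u)$ and $A_D=I-D+DJ$. Let $\delta(u)$ be the least principal minor of $J$, and define
$$\beta(u)=\max_{D\in\mathcal D}\frac1{\sigma_n(A_D)},\qquad\gamma(u)=\max_{D\in\mathcal D}\frac1{\sigma_{n-1}(A_D)\,\sigma_n(A_D)}.\tag{7}$$
Thus $\beta(u)$ is the Chen–Xiang constant [5] of $J$. None of these numbers depends on $b$.

**Lemma 3.1.** *Let $\mathcal H$ be a strong $P$-tensor. The vectors that are not regular lie in the zero set of a nonzero polynomial. At a regular $u$, both maxima in (7) are attained at vertices of $\mathcal D$. Moreover, $\sigma_{n-1}(A_D)\le\sqrt2$ and*
$$1\le\gamma(u)\le\min\{\beta(u)^2,\ e/\delta(u)\}.$$

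*Proof.* No principal submatrix of $F'(x)$ has a negative real eigenvalue. Otherwise, extend a real eigenvector by zeros to a vector $\xi$. The points $x+t\xi$ and $x$ would then violate Definition 2.1 for small $t>0$. So all principal minors are nonnegative.

Each $F^S$ is injective and therefore has open image. By Sard's theorem its Jacobian determinant is not identically zero. The product of the principal minors is thus the required polynomial.

Every minor of $A_D$ is affine in each diagonal entry of $D$. At a vertex, $\det A_D$ is $1$ or a principal minor of $J$, and $\delta(u)\le1$ by (2). Hence $\det A_D\ge\delta(u)>0$ on $\mathcal D$.

The two functions in (7) equal $\|\bigwedge^kA_D\|_2/\det A_D$ for $k=n-1$ and $k=n-2$, where $\bigwedge^k$ denotes the matrix of $k\times k$ minors. In each diagonal entry of $D$, this is a convex function divided by a positive affine one. It is therefore maximal at an endpoint.

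Finally, the rows of $A_D$ have length at most $1$, so $\sum\sigma_i^2\le n$. This gives $\sigma_{n-1}\le\sqrt2$. By the AM–GM inequality it also gives $\sigma_1\cdots\sigma_{n-2}\le e$, and so $\gamma\le e/\delta$. The bound $\gamma\le\beta^2$ is clear, and $D=0$ gives $\gamma\ge1$. ∎

**Theorem 3.1.** *Let $\mathcal H$ be a strong $P$-tensor of even order $m\ge4$, let $b\in\mathbb R^n$, and let $u_*$ solve TCP$(\mathcal H,b)$. For a regular vector $u$, put*
$$K=9d^{2n},\qquad\kappa(u)=7dK^2\gamma(u),\qquad\varepsilon=\frac{\|w\|}{\lambda(u)\|u\|},\qquad\theta=\frac{\|u-u_*\|}{\|u\|}.$$

*(a) The relative error satisfies $\min\{1,\theta\}\le\kappa(u)\,\varepsilon$.*

*(b) If $\kappa(u)\,\varepsilon<1$, then $\theta\le K\beta(u)\,\varepsilon$.*

*(c) Whatever the size of the residual,*
$$\frac{\|w\|}{(2m-1)\|\mathcal H\|}\le\|u^{m-1}-u_*^{m-1}\|\le\frac{2\kappa(u)}{\alpha(\mathcal H)}\|w\|.$$

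*Proof.* Write $\lambda,\kappa,\alpha$ for $\lambda(u),\kappa(u),\alpha(\mathcal H)$. Since $\lambda u_*\wedge(F(u_*)+b)=0$, Lemma 2.1 gives $D\in\mathcal D$ with
$$w/\lambda=\Phi(u)-\Phi(u_*),\qquad\Phi(x)=(I-D)x+DF(x)/\lambda.\tag{8}$$
For $x\ne y$, there is an index at which $x-y$ and $F(x)-F(y)$ have the same strict sign. So $\Phi$ is injective. Also $\Phi'(u)=A_D$, and we write $\sigma_i$ for its singular values.

By convexity,
$$\sqrt2\,(e^{\sigma/7}-1)\le\sigma/4\qquad(0\le\sigma\le\sqrt2).\tag{9}$$
By (2) and (9), Lemma 2.3 applies with $R=\sigma_{n-1}\|u\|/(7d)$. It gives
$$\varepsilon\ge\min\Big\{\frac{\sigma_n\theta}K,\ \frac{\sigma_{n-1}\sigma_n}{7dK^2}\Big\}.\tag{10}$$
The second entry is at least $1/\kappa$. The first is at least $\theta/\kappa$, because $\sigma_{n-1}\le7dK$. This proves (a).

If $\kappa\varepsilon<1$, the minimum in (10) must be the first entry. This proves (b). It also shows that $\theta\le\sigma_{n-1}/(7dK)\le1/(2d)$ in this case.

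For the upper bound in (c), put $\Delta=\|u^d-u_*^d\|$. If $\kappa\varepsilon<1$, then
$$\Delta\le\big((1+\theta)^d-1\big)\|u\|^d\le2d\theta\|u\|^d\le\frac{2\kappa\|w\|}{\|\mathcal H\|}\le\frac{2\kappa\|w\|}\alpha.$$

Suppose instead that $\kappa\varepsilon\ge1$, that is, $\|\mathcal H\|\|u\|^d\le\kappa\|w\|/d$. For some index $i$,
$$\alpha\|u_*\|^m\le(u_*)_iF_i(u_*)=-(u_*)_ib_i\le(u_*)_i\big(F_i(u)-w_i\big).$$
Hence $\alpha\|u_*\|^d\le\|\mathcal H\|\|u\|^d+\|w\|$. It follows that
$$\alpha\Delta\le2\|\mathcal H\|\|u\|^d+\|w\|\le(2\kappa/d+1)\|w\|\le2\kappa\|w\|.$$

For the lower bound, (8) gives $\|w\|\le\lambda\|u-u_*\|+\|\mathcal H\|\Delta$. So it suffices to show that $\|u\|^{d-1}\|u-u_*\|\le2\Delta$. Scale so that $\|u\|=1$, and put $\rho=\|u_*\|$. Then
$$\Delta^2=1+\rho^{2d}-2(u^\top u_*)^d,$$
where $d$ is odd. If $u^\top u_*\le0$, then $\Delta\ge\max\{1,\rho\}\ge\|u-u_*\|/2$. Otherwise $\Delta\ge\|u-\rho^{d-1}u_*\|$, and the claim follows from
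$$2(u-\rho^{d-1}u_*)^\top(u-u_*)=(1+\rho^{d-1})\|u-u_*\|^2+(1-\rho^{d-1})(1-\rho^2)\ge\|u-u_*\|^2.\qquad∎$$

**Corollary 3.1.** *For even $m\ge4$, the set of strong $P$-tensors has nonempty interior, and almost every strong $P$-tensor lies in this interior. For such a tensor, every $u\ne0$ is regular and $\sup_{u\ne0}\kappa(u)<\infty$. Thus Theorem 3.1(c) holds with constants independent of $u\neq0$ and $b$.*

*Proof.* The Jacobian of $\|x\|^{d-1}x$ is positive definite on the unit sphere, and this persists under small changes of the tensor. The resulting maps are strictly monotone, so the interior is nonempty. The set of strong $P$-tensors is semialgebraic, so its boundary has measure zero.

Suppose a principal minor of $F'(x)$ vanishes at a unit vector $x$. The map
$$G(z)=(x^\top z)^{d-1}z-\tfrac{d-1}d(x^\top z)^dx$$
satisfies $G'(x)=I$. For $\eta>0$, a principal submatrix of $(F-\eta G)'(x)$ therefore has the eigenvalue $-\eta$. By the proof of Lemma 3.1, $F-\eta G$ does not come from a strong $P$-tensor, so $\mathcal H$ is not an interior point.

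At an interior point, $\kappa$ is thus defined and continuous on the whole unit sphere. It is invariant under scaling, so it is bounded. ∎

**Remark 3.1.** Parts (a) and (b) need no global minimization, although (7) involves $2^n$ matrices. Part (b) is an a posteriori test; see [12] for tests of this kind for general nonlinear problems.

The usual Newton–Kantorovich argument, with $R=\sigma_n\|u\|/(7d)$ and Step 4 of Lemma 2.3, gives $\min\{1,\theta\}\le10d\,\beta(u)^2\varepsilon$. This is preferable at well-conditioned points. At nearly singular points the gain from replacing $\beta^2$ by $\gamma$ can be unbounded, as the next example shows. It adapts the chain in [10, Example 1].

**Example 3.1.** Let $m\ge4$ be even, and index the coordinates by $0,\dots,N$, where $N=n-1$. Let
$$F_0=x_0^d,\qquad F_j=x_0^{d-1}x_j-x_{j-1}^d\quad(2\le j\le N),\qquad F_1=x_N^d-F_2-\dots-F_N.$$
Let $S\subset\{1,\dots,N\}$, and let $\{1,\dots,k\}$ be the longest initial segment contained in $S$. The principal submatrix of $F'$ indexed by $S$ is block triangular. Adding rows $2,\dots,k$ to row $1$ shows that its determinant is
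$$x_0^{(d-1)(|S|-k)}\prod_{j=1}^k d\,x_j^{d-1}\ \ge0.$$
Including the index $0$ multiplies this by $d\,x_0^{d-1}$.

By [18], a differentiable map on $\mathbb R^n$ whose Jacobian has nonnegative principal minors is a $P_0$-function. This means that for $x\ne y$ there is $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. Adding $\eta x_i^d$ to each $F_i$, with $\eta>0$, therefore gives a strong $P$-tensor.

Take $b=-(1+\eta)\mathbf e_0$, so that $u_*=\mathbf e_0$. Let $L=d^N$ and $u=(1,t,t^d,\dots,t^{d^{N-1}})$, with $t\downarrow0$. For fixed $t$ all quantities are continuous in $\eta$. We may thus compute at $\eta=0$ and then choose $\eta=\eta(t)$ small enough.

We find $w=t^L\mathbf e_1$ and $\theta\sim t$, and the minors above equal $d^kt^{d^k-1}$. Hence $\gamma=O(t^{1-L})$, and $\beta$ is attained at a vertex with $k=N$. At $t=0$, such a matrix $A_D$ has right kernel spanned by $\mathbf e_1$ and left kernel spanned by $\mathbf e_1+\dots+\mathbf e_N$. Cramer's rule gives $\beta\sim\lambda\sqrt N/(Lt^{L-1})$. Therefore
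$$\kappa\varepsilon=O(t),\qquad\beta\varepsilon\sim\frac{\sqrt N}L\,t,\qquad\beta^2\varepsilon\to\infty.$$

So (a) has the order of the true error, and the power of $\gamma$ cannot be lowered. The Newton–Kantorovich bound gives no information here. Also, the factor $K$ in (b) cannot be replaced by a number below $d^{n-1}/\sqrt{n-1}$.

**Example 3.2.** One cannot replace $\gamma$ by $\beta$ in (a). For $s>0$, add $\eta x_i^3$ to the components of
$$F=(x_0^3,\ sx_0^2x_1,\ sx_0^2x_2-x_0x_1^2).$$
The result is triangular and strictly increasing in each diagonal variable, so it defines a strong $P$-tensor. Take $u=\mathbf e_0$, and choose $b$ so that $u_*=(1,\sqrt s,1)$. Then $\theta\ge1$, while $\beta\varepsilon\to\sqrt s$ as $\eta\downarrow0$. The number $s$ can be arbitrarily small.

**Case 2: $\mathcal H$ is a generic tensor.** We now drop the sign and parity conditions. Let SOL denote the solution set.

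**Theorem 3.2.** *Let $m\ge3$ and $n\ge2$. There is a set $\mathcal N\subset\mathbb R^{[m,n]}$ of measure zero with the following properties.*

*(a) Let $\mathcal H\notin\mathcal N$, and let $b$ be any vector with $\mathrm{SOL}\ne\emptyset$. Then SOL is finite, and there is $C=C(\mathcal H,b)$ such that*
$$\min_{u_*\in\mathrm{SOL}}\|u^{m-1}-u_*^{m-1}\|\le C\max\{\|w(u)\|,\|w(u)\|^{1/n}\}\quad\text{for all }u\in\mathbb R^n.\tag{11}$$

*(b) There is a nonempty open set $\mathcal U$ of tensors such that, for each $\mathcal H\in\mathcal U\setminus\mathcal N$ and a suitable $b$, inequality (11) fails when $1/n$ is replaced by any larger number.*

*Proof.* Let $\mathcal N$ consist of the tensors for which some $F^S$ fails the conclusion of Lemma 2.4 in dimension $|S|$. Each map $\mathcal H\mapsto F^S$ is linear and surjective, so $\mathcal N$ has measure zero.

(a) For any index set $S$, the map
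$$\Psi_S(u)=\big(F(u)_S,\ \lambda(u)u_{S^c}\big)$$
is continuous and positively homogeneous of degree $d$. It vanishes only at $0$, because $F^S$ does. So there is $c>0$ with $\|\Psi_S(u)\|\ge c\|u\|^d$ for all $S$ and $u$.

At each point, $\lambda(u)u\wedge F(u)$ agrees with some $\Psi_S(u)$. Hence $\|w(u)\|\ge c\|u\|^d-\|b\|$. This shows that SOL is compact and that (11) holds for large $\|u\|$.

Fix a solution $x$, and let $u$ be close to $x$. Put
$$S=\{i:F_i(u)+b_i\le\lambda(u)u_i\}.$$
By continuity and complementarity, $F_i(x)+b_i=0$ for $i\in S$, and $x_i=0$ for $i\notin S$. Thus
$$w_S=(F(u)-F(x))_S,\qquad w_{S^c}=\lambda(u)u_{S^c}.$$

If $x=0$, then $w=\Psi_S(u)$, and so $\|u^d\|\le\|w\|/c$.

If $x\ne0$, then $x_S\ne0$ and $\|u_{S^c}\|=O(\|w\|)$. Since $F$ is locally Lipschitz,
$$\|F^S(u_S)-F^S(x_S)\|=O(\|w\|).$$
Lemma 2.4 gives $\|u-x\|=O(\|w\|^{1/|S|})$. Hence $\|u^d-x^d\|=O(\|w\|^{1/n})$.

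There are finitely many sets $S$, so these estimates hold on a neighbourhood of $x$. In particular every solution is isolated, and SOL is finite. On the rest of a large ball, $\|w\|$ has a positive lower bound. This proves (11).

(b) We realize Morin's normal form [19] by quadratic terms. Index the coordinates by $0,\dots,N$, where $N=n-1$, and let
$$\hat F_0=x_0^d,\qquad\hat F_j=x_0^{d-2}(x_0x_{j+1}-x_1x_j)\quad(1\le j<N),\qquad\hat F_N=x_0^{d-2}x_1x_N.$$
Let $F$ be near $\hat F$, and let $(t,y)\in\mathbb R\times\mathbb R^{N-1}$ be small. By the implicit function theorem, the equations
$$F_0(x)=1,\qquad x_1=t,\qquad F_j(x)=y_j\quad(1\le j<N)$$
have a unique solution $x(t,y)$ near $\mathbf e_0$, which is smooth in $(t,y,F)$. Put $\varphi(t,y)=F_N(x(t,y))$. For $F=\hat F$,
$$\varphi=t^n+y_1t^{n-2}+\dots+y_{n-2}\,t.$$
In this case the $n-1$ equations $\partial_t^k\varphi=0$, $1\le k\le n-1$, hold at $(t,y)=0$ and have an invertible Jacobian there. So they have a solution $(t_0,y_0)$ near $0$ for every $F$ near $\hat F$. Along the arc $x(t)=x(t,y_0)$, which has nonzero velocity,
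$$\|F(x(t))-F(x(t_0))\|=O(|t-t_0|^n).$$

Choose an invertible matrix $T$ with $T(1,\dots,1)^\top=\mathbf e_0$. Let $\mathcal U$ consist of the tensors whose map is $F\circ T$, with $F$ in a small open neighbourhood of $\hat F$. Take $b=-F(x(t_0))$ and $u(t)=T^{-1}x(t)$.

Then $u(t_0)$ is a solution with positive entries, and $\|w(u(t))\|=O(|t-t_0|^n)$. The map $u\mapsto u^d$ is an immersion away from $0$, and SOL is finite. So the left side of (11) is at least a positive multiple of $|t-t_0|$ for $t$ near $t_0$. ∎

## 4. Global error bounds for VTCP

Write $F^{(k)}(x)=\mathcal H_kx^{m_k-1}$ for $k=1,2$, and put $\Theta_D=(I-D)F^{(1)}+DF^{(2)}$.

**Case 1: $\{\mathcal H_1,\mathcal H_2\}$ is a strong $VP$-tensor.** The even orders $m_1,m_2$ may differ. In this case let $d=\max\{m_1,m_2,4\}-1$. For $u\ne0$, set
$$G_k(x)=\frac{F^{(k)}(x)+b_k}{(m_k-1)\|\mathcal H_k\|\|u\|^{m_k-2}},\qquad A_D=(I-D)G_1'(u)+DG_2'(u).$$
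Call $u$ *regular* if $A_D$ is nonsingular at every vertex $D$. Define $\beta,\gamma$ by (7), and $K,\kappa,\theta$ as in Theorem 3.1.

**Theorem 4.1.** *Let $\{\mathcal H_1,\mathcal H_2\}$ be a strong $VP$-tensor, and let $u_*$ solve the VTCP. The vectors that are not regular lie in the zero set of a nonzero polynomial. At a regular $u$, the maxima in (7) are finite and attained at vertices. With $\varepsilon=\|G_1(u)\wedge G_2(u)\|/\|u\|$,*
$$\min\{1/d,\ \varepsilon/4\}\le\min\{1,\theta\}\le\kappa(u)\,\varepsilon.$$
*If $\kappa(u)\,\varepsilon<1$, then $\theta\le K\beta(u)\,\varepsilon$.*

*Proof.* Every $\Theta_D$ is injective by Definition 2.1. By homotopy invariance, its local degree at $x$ does not depend on $(D,x)$. So all nonzero values of $\det\Theta_D'(x)$ have the same sign. By Sard's theorem, none of the polynomials $\det\Theta_D'$ vanishes identically.

At a vertex, $\det A_D$ is a positive multiple of $\det\Theta_D'(u)$. This proves the first claim. It also shows that the vertex determinants share a strict sign at a regular $u$. As in Lemma 3.1, every $A_D$ is then nonsingular, the maxima are attained at vertices, and $\sigma_{n-1}(A_D)\le\sqrt2$.

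Lemma 2.1 gives
$$G_1(u)\wedge G_2(u)=\Phi(u)-\Phi(u_*),\qquad \Phi=(I-D)G_1+DG_2,$$
and $\Phi$ is injective. For all complex vectors $p,q$,
$$\|(I-D)p+Dq\|\le\sqrt2\max\{\|p\|,\|q\|\}.$$
By (2) and (9), Lemma 2.3 therefore applies with $R=\sigma_{n-1}\|u\|/(7d)$. This gives (10), and both upper bounds follow as in Theorem 3.1.

If $\theta\le1/d$, then (2) gives $\|\Phi'\|_2\le\sqrt2\,e<4$ on the segment from $u$ to $u_*$. Hence $\varepsilon\le4\theta$, which proves the lower bound. ∎

**Case 2: $\{\mathcal H_1,\mathcal H_2\}$ is a generic pair.** Here we use the residual
$$w(u)=(F^{(1)}(u)+b_1)\wedge(F^{(2)}(u)+b_2).$$

**Theorem 4.2.** *Let $m_1=m_2=m\ge3$. For almost every pair $(\mathcal H_1,\mathcal H_2)$ and all $b_1,b_2$ for which the VTCP is solvable, the solution set is finite and (11) holds with a constant depending on the data. The statement is false for any exponent larger than $1/n$.*

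*Proof.* Let $d=m-1$. For almost every pair, all $2^n$ vertex maps $\Theta_D$ satisfy the conclusion of Lemma 2.4. In particular $\|\Theta_D(u)\|\ge c\|u\|^d$ for some $c>0$, and so
$$\|w(u)\|\ge c\|u\|^d-\|b_1\|-\|b_2\|.$$
For $u$ near a solution $x$, we have $w(u)=\Theta_D(u)-\Theta_D(x)$ for some vertex $D$. This gives $\|u^d\|\le\|w\|/c$ if $x=0$, and $\|u-x\|=O(\|w\|^{1/n})$ otherwise. The compactness argument of Theorem 3.2(a) now proves finiteness and (11).

For optimality, take $\mathcal H_2\in\mathcal U$, with $b_2$ and $u(t)$ as in Theorem 3.2(b). Choose $b_1$ so that $F^{(1)}(u(t_0))+b_1>0$. Then $\|w(u(t))\|=O(|t-t_0|^n)$, while the error has order $|t-t_0|$. ∎

## 5. Conclusions

The upper bound in (1) fails beyond matrices and dimension one. Its linear rate can be recovered at regular trial vectors by rescaling the residual and evaluating the factor at the trial vector. For generic tensors, the optimal exponent valid for all solvable constant vectors is $1/n$, whatever the order $m\ge3$. Table 1 summarizes the results for the TCP.

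**Table 1.** Upper error bounds for $n\ge2$.

| Bound | Tensors | Constant vectors | Exponent | Restriction |
|---|---|---|---|---|
| [8, Theorem 3.1] | strong $P$ | all | $1$ | false for $m\ge4$ |
| [9] | arbitrary | all solvable | exponentially small in $n$ | $u$ in a compact set |
| Theorem 3.1 | strong $P$, $m\ge4$ | all | $1$ | regular $u$; factor depends on $u$ |
| Corollary 3.1 | almost all strong $P$, $m\ge4$ | all | $1$ | $u\ne0$ |
| Theorem 3.2 | almost all, $m\ge3$ | all solvable | $1/n$, optimal | factor depends on $b$ |

Two quantitative questions remain open. The best factor in Theorem 3.1(b) is only known to lie between $(m-1)^{n-1}/\sqrt{n-1}$ and $9(m-1)^{2n}$. The constant in (11) comes from a compactness argument and is not explicit.
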